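\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Linear Convergence of Mean-Field Two-Layer Neural Networks:\\ A Short Proof by a Radial Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time noisy gradient descent for a two-layer neural network in the mean-field regime, with both layers trained. \citet{zhy} obtained its linear convergence from a logarithmic Sobolev inequality that holds uniformly along the trajectory. Their proof combines optimal transport, a Lyapunov function, a spectral gap and Rothaus' lemma. We give a one-page proof that uses none of these. An explicit stretching of the rays from the origin turns the potential into $\|\theta\|^q$ plus a bounded function, and the Bakry--\'Emery and Holley--Stroock criteria then apply. The proof needs no second derivative of the network or the regularizer. It recovers the earlier explicit bound, with a necessary correction at small noise, and it lowers the required growth of the regularizer from cubic to any order $q>2$.
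\end{abstract}

\section{Introduction}
Training a neural network is a nonconvex problem in the weights. For an infinitely wide two-layer network it becomes a convex problem in the distribution of the neurons, and noisy gradient descent becomes a gradient flow of this distribution \citep{mei}. The flow converges linearly if a family of Gibbs measures attached to it satisfies a logarithmic Sobolev inequality (LSI) with a common constant.

The difficulty lies in verifying this inequality. A neuron $uh(w,x)$ is unbounded in its output weight $u$, and so are its gradient and Hessian. Even with a cubic regularizer, the Gibbs potential can have curvature unbounded below, and it need not be a bounded or Lipschitz perturbation of a convex function.

\subsection{Related Works}
\textbf{Linear Convergence in the Mean-Field Regime.} The reduction of linear convergence to a uniform LSI is due to \citet{chizat} and \citet{nitanda}, who verified the LSI for bounded neurons. \citet{zhy} made the same reduction independently. Their main result (Theorem 2 there) is the uniform LSI for unbounded neurons and regularizers of at least cubic growth. Following \citet{bk} and \citet{cgw}, they derive a defective LSI from a transport inequality and a Lyapunov function matched to the negative curvature. They then prove a Poincar\'e inequality by the criterion of \citet{bbcg} and remove the defect by Rothaus' lemma.

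\textbf{Log-Sobolev Inequalities under Unbounded Perturbations.} The shortest other route we know uses the perturbation theorem of \citet{as}, in the explicit form of \citet[Theorem 2.8]{cg}. It starts from an LSI for the regularizer alone and from exponential moments of the network term and its squared gradient. It too passes through a defective LSI, so it still needs Rothaus' lemma and a separate proof of a uniform Poincar\'e inequality. Direct arguments exist for Lipschitz perturbations of strongly convex potentials \citep{bgmz,fms}, but these do not cover the present potentials (Appendix \ref{app:disc}).

\textbf{Changes of Variables.} It is classical that Lipschitz maps transfer functional inequalities. Maps that preserve rays were used for this purpose by \citet{bl} and \citet{ms}, to pass from log-concave measures to convex bodies, and we borrow this device from them. Modifying a potential on a ball at the price of a Holley--Stroock factor is also standard; see for example \citet{ma}. These two ideas suggest a question:
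\begin{center}
\emph{Are there coordinates in which an unbounded two-layer network\\ is only a bounded perturbation?}
\end{center}
There are, and they are given by an explicit formula. We have not seen this argument elsewhere.

\subsection{Contribution}
\begin{itemize}
\item We prove the uniform LSI (Theorem \ref{thm:main}) by one change of variables. The complete proof is Lemma \ref{lem:transfer} and Appendix \ref{app:main}. The only result it cites is the LSI for strongly convex potentials.
\item The hypotheses are weaker than those of \citet{zhy}. The regularizer need not be convex and may grow with any order $q>2$, which answers their question whether cubic growth is necessary.
\item Nothing is lost in the constants. Theorem \ref{thm:old} derives their explicit bounds, including the time-dependent one. Their formula omits a rescaling by the noise level and is false as printed for small noise; there we prove the rescaled version.
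\end{itemize}
For completeness we also include the known passage from the LSI to linear convergence.

\subsection{Notations}
Let $n=d+1\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\Osc_R(V)=\sup_{B_R}V-\inf_{B_R}V$. Polar coordinates are $\theta=\tau\omega$ with $\tau=\|\theta\|$ and $\|\omega\|=1$, and $\partial_\tau$ is the derivative along a ray. The image of a measure $\mu$ under $T$ is $T_\#\mu$. The probability measures on $\R^n$ with finite second moment form the space $\mathcal P_2$, with Wasserstein distance $W_2$. We identify measures with their densities.

\section{Problem Setup}
A neuron has parameter $\theta=(u,w)\in\R\times\R^d$. A distribution $\rho\in\mathcal P_2$ defines the network $f(x,\rho)=\int uh(w,x)\,d\rho(\theta)$. For a loss $\phi$, a regularizer $r$ and a noise level $\lambda>0$, the objective is
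\begin{equation}
Q(\rho)=\E_{x,y}\,\phi(f(x,\rho),y)+\int r\,d\rho+\lambda\int\rho\log\rho\,d\theta .
\end{equation}
With $\phi_1'$ the derivative in the first argument, define the potential and its Gibbs measure by
\begin{equation}
U(\theta,\rho)=r(\theta)+uH_\rho(w),\qquad H_\rho(w)=\E_{x,y}\big[\phi_1'(f(x,\rho),y)\,h(w,x)\big],\qquad \tilde\rho\propto e^{-U(\cdot,\rho)/\lambda}.
\end{equation}

\subsection{Decrease of the Objective along the Flow}
Noisy gradient descent is $d\theta_t=-\nabla U(\theta_t,\rho_t)\,dt+\sqrt{2\lambda}\,dB_t$, where $\rho_t$ is the law of $\theta_t$. This law evolves by
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla\cdot\big(\rho_t\nabla U(\cdot,\rho_t)\big)+\lambda\Delta\rho_t .
\end{equation}
By a \emph{solution} we mean a weakly continuous curve in $\mathcal P_2$, with second moments locally bounded in time, that satisfies \eqref{eq:pde} in distributions. Our results apply to every solution, and we do not study well-posedness. Under the assumptions below, the usual dissipation identity holds.

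\begin{lemma}[Proved in Appendix \ref{app:dec}]\label{lem:dec}
For a solution with $Q(\rho_0)<\infty$, the function $t\mapsto Q(\rho_t)$ is locally absolutely continuous on $[0,\infty)$, and for almost every $t$,
\[
\frac{d}{dt}Q(\rho_t)=-\lambda^2 I(\rho_t\|\tilde\rho_t),\qquad\text{where}\quad I(\rho\|\mu)=\int\Big\|\nabla\log\frac{\rho}{\mu}\Big\|^2d\rho .
\]
\end{lemma}

\subsection{Assumptions}
\begin{assumption}\label{as:loss}
The loss is bounded below. In its first argument it is convex and $C^1$, with $|\phi_1'|\le L_1$.
\end{assumption}
\begin{assumption}\label{as:act}
The activation is $C^1$ in $w$, with $|h(w,x)|\le C_1\|w\|+C_2$ and $\|\nabla_wh(w,x)\|\le C_3$.
\end{assumption}
\begin{assumption}\label{as:reg}
The regularizer is $C^1$, and there are $q>2$, $m,M>0$ and $b,b'\ge0$ with
\[
\langle\theta,\nabla r(\theta)\rangle\ge m\|\theta\|^q-b,\qquad \|\nabla r(\theta)\|\le M\|\theta\|^{q-1}+b'\qquad\text{for all }\theta .
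\]
\end{assumption}
By the first two assumptions, the network term $F(\theta)=uH_\rho(w)$ is $C^1$ and satisfies, for every $\rho$,
\begin{equation}\label{eq:F}
|F(\theta)|\le L_1C_1\tau^2+L_1C_2\tau,\qquad \|\nabla F(\theta)\|\le L_1(C_1+C_3)\tau+L_1C_2 .
\end{equation}
The third makes $r$ comparable to $\tau^q$ at infinity, so $\tilde\rho$ is well defined.

\begin{remark}\label{rem:as}
These assumptions follow from Assumptions 1--3 of \citet{zhy}. Only the bound on $\|\nabla r\|$ needs comment. They take $q=p+2$ with $p\ge1$, and their conditions include $0\preceq\nabla^2r\preceq(D_3\tau^p+D_4)I$. Integrating along a ray gives
\begin{equation}\label{eq:gradr}
\|\nabla r(\theta)-\nabla r(0)\|\le\tfrac12D_3\tau^{q-1}+D_4\tau ,
\end{equation}
so $M=D_3+D_4$ and $b'=D_4+\|\nabla r(0)\|$ will do. We never use their condition $\|\nabla r\|\ge D_5\tau^2+D_6$, which can hold only away from the minimizer of $r$. Assumption \ref{as:reg} also covers $r=\beta\|\theta\|^4$, which they treat separately.
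\end{remark}

\section{Linear Convergence to the Global Optimum}
\subsection{The Logarithmic Sobolev Inequality}
For a probability density $\mu$, let $\nu_\mu$ be the least constant such that
\[
\Ent_\mu(g^2):=\int g^2\log\frac{g^2}{\int g^2d\mu}\,d\mu\le\nu_\mu\int\|\nabla g\|^2d\mu
\]
for all bounded Lipschitz $g$. If $\mu$ is continuous and positive, the inequality extends to $H^1(\mu)$ by truncation and mollification, and $g=\sqrt{\rho/\mu}$ gives
\begin{equation}\label{eq:KLI}
\KL(\rho\|\mu)\le\tfrac14\nu_\mu I(\rho\|\mu).
\end{equation}

We use the criterion of \citet{be}, which requires no smoothness \citep[Proposition 3.1]{bl}:
\begin{equation}\label{eq:BE}
\text{if $\pi\propto e^{-\psi}$ and $\psi-\tfrac K2\|\cdot\|^2$ is convex for some $K>0$, then $\nu_\pi\le2/K$.}
\end{equation}
We also use the perturbation principle of \citet{hs}, combined with the chain rule.

\begin{lemma}\label{lem:transfer}
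Let $\mu,\pi$ be probability densities and let $T$ be a continuous bijection of $\R^n$ with an $L$-Lipschitz inverse. If $c\pi\le T_\#\mu\le Kc\pi$ for constants $c,K>0$, then $\nu_\mu\le KL^2\nu_\pi$.
\end{lemma}
\begin{proof}
For any probability measure $\sigma$ we have $\Ent_\sigma(g^2)=\inf_{y>0}\int\big(g^2\log(g^2/y)-g^2+y\big)d\sigma$, and the integrand is nonnegative. With $\bar g=g\circ T^{-1}$, it follows that
\[
\Ent_\mu(g^2)=\Ent_{T_\#\mu}(\bar g^2)\le Kc\Ent_\pi(\bar g^2)\le K\nu_\pi\int\|\nabla\bar g\|^2\,d(T_\#\mu)\le KL^2\nu_\pi\int\|\nabla g\|^2d\mu .\qedhere
\]
\end{proof}

\subsection{From a Uniform Log-Sobolev Inequality to a Linear Rate}
The next argument is that of \citet{chizat}, \citet{nitanda} and \citet{zhy}.

\begin{proposition}\label{prop:conv}
Let $(\rho_t)$ be a solution with $Q(\rho_0)<\infty$. Then $Q$ has a unique minimizer $\rho_*$. If $\nu_{\tilde\rho_t}\le\nu$ for all $t\ge0$, then $\rho_t\to\rho_*$ in $W_2$ and
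\begin{equation}\label{eq:rate}
Q(\rho_t)-Q(\rho_*)\le e^{-4\lambda t/\nu}\,\big(Q(\rho_0)-Q(\rho_*)\big).
\end{equation}
\end{proposition}
\begin{proof}
Up to a constant, $Q(\rho)=\E\phi(f(x,\rho),y)+\frac12\int r\,d\rho+\lambda\KL(\rho\|\pi_0)$ with $\pi_0\propto e^{-r/(2\lambda)}$. Each term is bounded below and lower semicontinuous in $W_2$; for the first, use the $W_2$-continuity of $f(x,\cdot)$ and Fatou's lemma. Sublevel sets have bounded $q$-th moments and $q>2$, so they are $W_2$-compact. Since $Q$ is strictly convex, it has exactly one minimizer, and every minimizing sequence converges to it.

When $Q(\rho)<\infty$, convexity of the loss gives
\begin{align*}
Q(\rho)-Q(\rho_*)&\le\int U(\cdot,\rho)\,d(\rho-\rho_*)+\lambda\int(\rho\log\rho-\rho_*\log\rho_*)\,d\theta\\
&=\lambda\KL(\rho\|\tilde\rho)-\lambda\KL(\rho_*\|\tilde\rho)\le\lambda\KL(\rho\|\tilde\rho).
\end{align*}
By Lemma \ref{lem:dec} and \eqref{eq:KLI}, $\frac d{dt}Q(\rho_t)\le-\frac{4\lambda}{\nu}(Q(\rho_t)-Q(\rho_*))$ almost everywhere. Gr\"onwall's lemma gives \eqref{eq:rate}.
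\end{proof}

\section{Bounding the Log-Sobolev Constant Uniformly}
It remains to bound $\nu_{\tilde\rho}$ independently of $\rho$.

\subsection{Estimate via a Radial Change of Variables}
The regularizer need not dominate the network in the Hessian, but by \eqref{eq:F} it does so in the gradient. Far from the origin, $V=U/\lambda$ therefore increases along each ray at a rate comparable to $\tau^{q-1}$, and its full gradient has the same order. This lets us use $V^{1/q}$ as a new radial coordinate:
\[
T(\theta)=V(\theta)^{1/q}\,\frac{\theta}{\|\theta\|},\qquad\text{so that}\qquad V(\theta)=\|T(\theta)\|^q .
\]
After a bounded correction of $V$, the map $T$ has a Lipschitz inverse and a Jacobian bounded above and below. Lemma \ref{lem:transfer} then applies. The map matches potentials and is not an exact transport between measures, which is why it can be written down. Its Jacobian is absorbed into the bounded perturbation.

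\begin{theorem}[Proved in Appendix \ref{app:main}]\label{thm:main}
Let Assumptions \ref{as:loss}--\ref{as:reg} hold and let $\lambda>0$. Fix $R>0$ so large that
\begin{equation}\label{eq:R}
L_1(C_1+C_3)R^2+(L_1C_2+b')R+b\le\tfrac m2R^q ,
\end{equation}
and put $A=44\,(1+2M/m)^{6+n/q}\,(2q\lambda/m)^{2/q}$. Then for every $\rho\in\mathcal P_2$,
\begin{equation}\label{eq:main}
\nu_{\tilde\rho}\le A\exp\Big(\frac{\Osc_R(U(\cdot,\rho))}{\lambda}+\frac{mR^q}{2q\lambda}\Big)\le\nu:=A\exp\Big(\frac{2(M+m)R^q}{\lambda}\Big).
\end{equation}
In particular, every solution with $Q(\rho_0)<\infty$ satisfies \eqref{eq:rate} with this $\nu$.
\end{theorem}
For $\rho=\rho_t$, the first inequality is a time-dependent estimate and the second is uniform in time.

\subsection{Comparison with the Earlier Explicit Estimates}
The time-dependent estimate of \citet[Theorem 3]{zhy}, in which they take $c_1=1$, reads
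\begin{equation}\label{eq:old}
\nu_{\tilde\rho_t}\le2\sqrt{\tfrac{2\lambda}{\Phi(0)}}+1+\Big[2c_2\sqrt{\tfrac{2\lambda}{\Phi(0)}}+2c_2+2\Big]\inf_{\ell>\sqrt{\lambda c_2/\Phi(0)}}\frac{1+C\ell^4\lambda^{-1}\Phi(0)\,e^{\Osc_\ell(U(\cdot,\rho_t))+\gamma\ell^2/2}}{\ell^2\lambda^{-1}\Phi(0)-c_2}.
\end{equation}
Here $C$ is an unspecified universal constant, and $\Phi,\gamma,c_2$ are explicit and independent of $\lambda$ (see Appendix \ref{app:old}). Their main theorem is \eqref{eq:old} with the oscillation replaced by $2(D_7\ell^k+D_8+L_1C_1\ell^2+L_1C_2\ell)$, where $|r|\le D_7\tau^k+D_8$. By \eqref{eq:F}, this replacement only increases the bound.

\begin{theorem}[Proved in Appendix \ref{app:old}]\label{thm:old}
Under the assumptions of \citet{zhy}, even without their lower bound on $\|\nabla r\|$, inequality \eqref{eq:old} holds with $C=5$ for all $\lambda\ge1$. For every $\lambda>0$ it holds after rescaling to unit noise, that is, after replacing $(\phi,r,\lambda)$ by $(\phi/\lambda,r/\lambda,1)$, which leaves $\tilde\rho_t$ unchanged.
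\end{theorem}

\begin{remark}
The rescaling cannot be omitted for small $\lambda$; Appendix \ref{app:old} gives a counterexample. For a cubic regularizer with all other constants fixed, the right side of \eqref{eq:old} is at least $e^{cd^3}$ for some $c>0$ and all large $d$, while \eqref{eq:main} is $e^{O(d)}$.
\end{remark}

\section{Conclusion}
The Gibbs measures of a two-layer network with a superquadratic regularizer are Lipschitz images of bounded perturbations of one strongly log-concave measure. This gives the uniform LSI and hence linear convergence. Two limitations remain.
\begin{itemize}
\item The Jacobian of the radial map costs a factor exponential in the dimension.
\item For ordinary weight decay, the method gives the uniform LSI only if the decay is strong or the activation is bounded (Appendix \ref{app:disc}).
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
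\begin{lemma}\label{lem:radial}
Let $V\in C^1(\R^n)$, $q\ge2$, $a,R>0$ and $\kappa\ge1$. Suppose that
\[
\partial_\tau V\ge aq\tau^{q-1}\quad\text{and}\quad\|\nabla V\|\le\kappa aq\tau^{q-1}\qquad\text{for }\tau\ge R .
\]
Then $\mu\propto e^{-V}$ satisfies $\nu_\mu\le44\,\kappa^{6+n/q}a^{-2/q}\exp\big(\Osc_R(V)+aR^q\big)$.
\end{lemma}

\begin{proof}
The dilation $\theta\mapsto a^{1/q}\theta$ reduces the claim to $a=1$.

\emph{The map.} Let $P$ be the nearest-point projection onto $B_R$ and set
\[
G(\theta)=V(\theta)-V(P\theta)+\|P\theta\|^q .
\]
The oscillation of $V-G$ over $\R^n$ is at most $\Omega:=\Osc_R(V)+R^q$. On $B_R$ we have $G=\tau^q$. Outside $B_R$, the map $P\theta=R\omega$ is $1$-Lipschitz and constant along rays. Hence, for $\tau\ne0,R$,
\[
q\tau^{q-1}\le\partial_\tau G\le\kappa q\tau^{q-1},\qquad\|\nabla G\|\le2\kappa q\tau^{q-1},
\]
and integration gives $\tau^q\le G\le\kappa\tau^q$. The continuous function $s=G^{1/q}$ has gradient $\nabla G/(qs^{q-1})$, so
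\begin{equation}\label{eq:s}
\tau\le s\le\kappa^{1/q}\tau,\qquad\kappa^{-1}\le\partial_\tau s\le\kappa,\qquad s\text{ is $2\kappa$-Lipschitz}.
\end{equation}
Define $T(\tau\omega)=s(\tau\omega)\,\omega$. This continuous map sends each ray bijectively onto itself, and $G=\|T\|^q$.

\emph{Its inverse is Lipschitz.} Take $\theta=\tau\omega$ and $\theta'=\tau'\omega'$ with $\tau\le\tau'$, and let $\delta=\|T\theta-T\theta'\|$. From
\[
\delta^2=(s(\theta)-s(\theta'))^2+s(\theta)s(\theta')\|\omega-\omega'\|^2
\]
we get $|s(\theta)-s(\theta')|\le\delta$ and $\|\theta-\tau\omega'\|=\tau\|\omega-\omega'\|\le\delta$. By \eqref{eq:s},
\[
\kappa^{-1}(\tau'-\tau)\le s(\theta')-s(\tau\omega')\le|s(\theta')-s(\theta)|+|s(\theta)-s(\tau\omega')|\le(1+2\kappa)\delta .
\]
Therefore $\|\theta-\theta'\|\le\|\theta-\tau\omega'\|+(\tau'-\tau)\le4\kappa^2\delta$.

\emph{The image measure is a bounded perturbation.} Let $\psi(z)=\max\{\|z\|^2,\|z\|^q\}$ and $\pi\propto e^{-\psi}$. The function $\psi-\|z\|^2=(\|z\|^q-\|z\|^2)_+$ is convex and nondecreasing in $\|z\|$, so $\nu_\pi\le1$ by \eqref{eq:BE}. Also $0\le\psi-\|z\|^q\le1$. In polar coordinates, the substitution $z=T\theta$ has Jacobian
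\[
J=(s/\tau)^{n-1}\partial_\tau s\in[\kappa^{-1},\kappa^{1+n/q}].
\]
Since $G(\theta)=\|z\|^q$, we obtain
\[
\frac{d(T_\#\mu)}{d\pi}(z)\ \propto\ e^{G(\theta)-V(\theta)}\cdot e^{\psi(z)-\|z\|^q}\cdot J(\theta)^{-1}.
\]
The three factors vary by ratios of at most $e^\Omega$, $e$ and $\kappa^{2+n/q}$. Lemma \ref{lem:transfer} with $L=4\kappa^2$ gives $\nu_\mu\le16e\,\kappa^{6+n/q}e^\Omega$, and $16e<44$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $U=U(\cdot,\rho)$. Inequality \eqref{eq:R} persists when $R$ is replaced by any $\tau\ge R$. So Assumption \ref{as:reg} and \eqref{eq:F} give
\[
\partial_\tau U\ge\tfrac m2\tau^{q-1}\quad\text{for }\tau\ge R,\qquad\|\nabla U\|\le\big(M+\tfrac m2\big)\max\{\tau,R\}^{q-1}\quad\text{everywhere}.
\]
Apply Lemma \ref{lem:radial} to $V=U/\lambda$ with $a=m/(2q\lambda)$ and $\kappa=1+2M/m$. This is the first inequality in \eqref{eq:main}. The gradient bound gives $\Osc_R(U)\le(2M+m)R^q$, which yields the second. The last assertion follows from Proposition \ref{prop:conv}.
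\end{proof}

\section{Proof of Theorem \ref{thm:old}}\label{app:old}
This appendix only compares constants; Theorem \ref{thm:main} does not depend on it. Here $q=p+2\ge3$, and $R$ is the radius chosen in Appendix B of \citet{zhy}. The following can be read off their definitions of $\Phi,\gamma,R$ and $c_2$:\footnote{They define $c_2$ as $c_1R^2\Phi(2R)$ plus nonnegative terms, and then print an expansion that disagrees with this definition. We use the definition.}
\begin{gather*}
\Phi(0)\ge2\max\{L_1C_3,D_4\},\quad\ \Phi(\tau)\ge\Phi(0)+2D_3\tau^p,\quad\ \gamma\ge4+2D_3/m,\quad\ c_2\ge R^2\Phi(2R),\\
mR^p\ge\Phi(0)+\gamma L_1C_1+\gamma^2,\qquad mR^{p+1}\ge\gamma L_1C_2,\qquad mR^q\ge\gamma(b+n).
\end{gather*}

\begin{proof}
The second assertion is the case $\lambda=1$ of the first, so let $\lambda\ge1$ and $U=U(\cdot,\rho_t)$. The right side of \eqref{eq:old} is at least $2C\inf_\ell\ell^2e^{\Osc_\ell(U)}$. It thus suffices to prove
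\begin{equation}\label{eq:goal}
\nu_{\tilde\rho_t}\le10\,\ell^2e^{\Osc_\ell(U)}\qquad\text{for all }\ell>\sqrt{\lambda c_2/\Phi(0)}.
\end{equation}

Letting $\tau\to\infty$ in \eqref{eq:gradr} and Assumption \ref{as:reg} shows that $D_3\ge2m$, so $\gamma\ge8$. For $\tau\ge R$, each of $L_1C_1\tau^2$, $L_1C_2\tau$ and $b$ is then at most $m\tau^q/8$, while $L_1C_3$ and $D_4$ are at most $m\tau^p/2$. Hence
\[
\partial_\tau r\ge\tfrac78m\tau^{q-1},\qquad\|\nabla F\|\le\tfrac34m\tau^{q-1},\qquad\|\nabla r(\theta)-\nabla r(0)\|\le\tfrac34D_3\tau^{q-1}.
\]
At a point of norm $R$ in the direction of $-\nabla r(0)$, the first and third bounds give $\|\nabla r(0)\|\le\frac34D_3R^{q-1}$. So $\partial_\tau U\ge\frac18m\tau^{q-1}$ and $\|\nabla U\|\le2D_3\tau^{q-1}$ for $\tau\ge R$.

Apply Lemma \ref{lem:radial} with $a=m/(8q\lambda)$ and $\kappa=16D_3/m\le8\gamma\le e^\gamma$. Since $mR^q\ge\gamma n\ge16$,
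\[
\kappa^{6+n/q}\le e^{4n\gamma}\le e^{4mR^q},\qquad a^{-2/q}\le(q\lambda/2)^{2/q}R^2\le2\lambda R^2 .
\]
Therefore
\begin{equation}\label{eq:half}
\nu_{\tilde\rho_t}\le88\lambda R^2\exp\big(\Osc_R(U)+5mR^q\big).
\end{equation}

Next, $\Phi(2R)\ge\Phi(0)+8mR^p\ge9\Phi(0)$, so every $\ell$ in \eqref{eq:goal} has $\ell^2>9\lambda R^2\ge 9R^2$. The convex function $r$ attains its maximum over $B_R$ at some $R\omega$, and
\[
r(3R\omega)-r(R\omega)\ge\tfrac78\cdot\tfrac{3^q-1}{q}\,mR^q\ge7mR^q .
\]
By \eqref{eq:F}, $|F|\le\frac14mR^q$ on $B_R$ and $|F|\le\frac32mR^q$ on $B_{3R}$. Thus $\Osc_\ell(U)\ge\Osc_R(U)+5mR^q$, and \eqref{eq:half} implies \eqref{eq:goal}.
\end{proof}

Their $\gamma$ has order $\sqrt d$, so for $p=1$ their $R$ has order at least $d$. The bound $\Osc_\ell(U)\ge5mR^3$ then gives the growth $e^{cd^3}$ stated after Theorem \ref{thm:old}.

\begin{remark}[Small noise]
Take $d=1$, $h(w,x)=\tanh w$, $\phi(z,y)=\sqrt{1+(z-1)^2}$ and $\rho_0$ standard Gaussian. Let $r=\frac14\tau^2+\frac13\tau^3$, one of the sample regularizers of \citet{zhy}. Then $U(\cdot,\rho_0)=r-u\tanh(w)/\sqrt2$ is even, is at least $-|u|$, and has a negative minimum $-2\varepsilon$. As $\lambda\to0$, the $\tilde\rho_0$-mass of the strip $|u|\le\varepsilon$ tends to $0$, and the mass on each side tends to $\frac12$. For $g=\min\{1,u_+/\varepsilon\}$, the entropy of $g^2$ tends to $\frac12\log2$ while $\int\|\nabla g\|^2d\tilde\rho_0\to0$. Hence $\nu_{\tilde\rho_0}\to\infty$. The unrescaled right side of \eqref{eq:old} stays bounded, as does its uniform version: take $\ell^2=2\lambda c_2/\Phi(0)$.
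\end{remark}

\begin{remark}[The quartic bound]
For $r=\beta\tau^4$ and $\|\nabla_w^2h\|_{op}\le C_4$, Theorem 1 of \citet{zhy} gives the separate bound $(2\lambda/m_0)e^{16LR^2/\lambda}$. Here $m_0>0$ is arbitrary, $L\ge48\beta R^2$, and $R$ is the positive root of $4\beta R^2=m_0+\sqrt dL_1C_4R+\sqrt2L_1C_3$ (their closed form for this root misplaces a factor $\beta$). This bound follows from Lemma \ref{lem:transfer} with $T$ the identity. Indeed, $U-\beta(R^2-\tau^2)_+^2$ is $C^1$, and for $\tau\ne R$ its Hessian is at least
\[
\big(4\beta\max\{\tau,R\}^2-L_1C_4\tau-L_1C_3\big)I\succeq m_0I .
\]
So \eqref{eq:BE} gives the smaller bound $\nu_{\tilde\rho}\le(2\lambda/m_0)e^{\beta R^4/\lambda}$.
\end{remark}

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
Formally the lemma is one integration by parts. To justify it we use two standard facts about weakly continuous curves in $\mathcal P_2$ with locally bounded second moments. Below, $L^2$ means $L^2(d\rho_t\,dt)$ on every bounded time interval.
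\begin{itemize}
\item[(a)] If $\partial_t\rho_t=\nabla\cdot(\rho_t\xi_t)+\lambda\Delta\rho_t$ with $\xi\in L^2$, and $\rho_0$ has finite entropy, then $\rho_t$ has a $W^{1,1}$ density for almost every $t$ and $\nabla\log\rho\in L^2$ \citep[Theorem 7.4.1]{bkrs}.
\item[(b)] If $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ with $v,\nabla\log\rho\in L^2$, then $\int\rho_t\log\rho_t$ is locally absolutely continuous with derivative $\int\langle\nabla\log\rho_t,v_t\rangle d\rho_t$ \citep[Corollary 2.4.10, Theorem 8.3.1, Sections 10.1.2 and 10.4.3]{ags}.
\end{itemize}

\begin{proof}
Let $U_t=U(\cdot,\rho_t)$ and $\zeta=\tau^q$. By Assumption \ref{as:reg} and \eqref{eq:F}, there are $c,c'>0$ with $\lambda\Delta\zeta-\langle\nabla U_t,\nabla\zeta\rangle\le c'-c\tau^{2q-2}$. Test \eqref{eq:pde} against $N\chi(\zeta/N)$, where $\chi$ is smooth, concave, equal to the identity near $0$ and eventually constant. The term containing $\chi''$ is nonpositive. Letting $N\to\infty$ gives
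\[
\int\tau^q\,d\rho_S+c\int_0^S\!\!\int\tau^{2q-2}\,d\rho_t\,dt\le\int\tau^q\,d\rho_0+c'S<\infty\qquad\text{for all }S>0 .
\]
Thus $\nabla U_t\in L^2$. By (a), the field $v_t=-\nabla U_t-\lambda\nabla\log\rho_t=-\lambda\nabla\log(\rho_t/\tilde\rho_t)$ lies in $L^2$, so (b) applies to the entropy.

Let $\eta$ be either $r$ or $\theta\mapsto uh(w,x)$. Then $|\eta|=O(1+\tau^q)$ and $\|\nabla\eta\|=O(1+\tau^{q-1})$, uniformly in $x$. Cutting off $\eta$ at radius $N\to\infty$ in the continuity equation shows that $\int\eta\,d\rho_t$ is locally absolutely continuous with derivative $\int\langle\nabla\eta,v_t\rangle d\rho_t$. Since $|\phi_1'|\le L_1$, the chain rule and Fubini's theorem give
\[
\frac d{dt}Q(\rho_t)=\int\langle\nabla U_t+\lambda\nabla\log\rho_t,\,v_t\rangle\,d\rho_t=-\lambda^2I(\rho_t\|\tilde\rho_t).\qedhere
\]
\end{proof}

\section{Further Discussions}\label{app:disc}
\subsection{Is the Change of Variables Needed?}
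Take $d=1$, $r=\tau^2+\tau^3$ and $H_\rho(w)=8\sin w$. As $u\to+\infty$,
\[
U(u,-\tfrac\pi2)-2U(u,\tfrac\pi2)+U(u,\tfrac{3\pi}2)=(3\pi^2-32)u+O(1)\longrightarrow-\infty .
\]
For a sum of a convex, a bounded and a Lipschitz function, this second difference is bounded below. So neither bounded nor Lipschitz perturbation of a convex potential covers the cubic case in the original coordinates.

\subsection{What Happens for Weight Decay?}
Let $r=\beta\|\theta\|^2$. Lemma \ref{lem:radial} allows $q=2$, so \eqref{eq:main} still holds whenever \eqref{eq:R} has a solution, which is the case for $\beta>L_1(C_1+C_3)$.

If $|h|\le C_2$, a shear works for every $\beta>0$. The map $T(u,w)=(u+H_\rho(w)/(2\beta),w)$ preserves volume, and $U=\beta\|T\theta\|^2-H_\rho(w)^2/(4\beta)$. Lemma \ref{lem:transfer} with $\pi\propto e^{-\beta\|z\|^2/\lambda}$ gives
\[
\nu_{\tilde\rho}\le\frac\lambda\beta\Big(1+\frac{L_1C_3}{2\beta}\Big)^2\exp\Big(\frac{L_1^2C_2^2}{4\beta\lambda}\Big).
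\]
For an activation of linear growth and small $\beta$, the function $e^{-U/\lambda}$ need not be integrable, so no bound valid for all $\rho$ is possible in general.

\end{document}
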